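\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\title{Gamma domination for supermartingales with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a supermartingale started at $0$ whose differences $\xi_i$ are at least $-1$, and let $[S]$ be its squared variation. We construct a gamma process $\gamma$ such that, with probability one and for all $k\ge1$ at once,
\[
S_k\le \gamma([S]_k+2)-[S]_k+\Big(1+\max_{i\le k}\xi_i\Big)\log(1+2[S]_k).
\]
No moment beyond the first is assumed. The logarithmic order is optimal, even for bounded differences. A limiting case is a one-sided Dambis--Dubins--Schwarz theorem for local martingales without negative jumps. We also replace the exponential bound of Fan, Grama and Liu for the same class by $2.4960\ldots$ times a gamma tail. This constant is the best possible, and the gamma tail is a lower bound for the worst case when the bound on $[S]$ is an integer. Applications to sequential tests, linear regressions and branching processes are given.
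\end{abstract}

\section{Introduction}
Let $(\xi_i,\F_i)_{i\ge1}$ be real supermartingale differences on a probability space $(\Omega,\F,\P)$. Thus $\xi_i$ is integrable and $\F_i$-measurable, and $\E(\xi_i|\F_{i-1})\le0$. Write $S_0=[S]_0=0$ and
\[
S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2 .
\]
Freedman's inequality \cite{Fr} controls $S_k$ through the conditional variances, which are usually not observed. For conditionally symmetric differences, de la Pe\~na \cite{dlP} used the observed quantity $[S]_k$ instead. Fan, Grama and Liu \cite[Corollary 2.3]{FGL} found that a lower bound on the differences can take the place of symmetry.

\medskip\noindent\textbf{Theorem A.} If $\xi_i\ge-1$ for all $i$, then, for all $x,v>0$,
\begin{equation}\label{fgl}
\P\Big(S_k\ge x\ \text{and}\ [S]_k\le v^2\ \text{for some}\ k\Big)\le\Big(1+\frac{x}{v^2}\Big)^{v^2}e^{-x}.
\end{equation}

The source of (\ref{fgl}) is the inequality
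\begin{equation}\label{fgl2}
\exp\big\{\lambda\xi+(\lambda+\log(1-\lambda))\xi^2\big\}\le1+\lambda\xi,\qquad \xi\ge-1,\quad 0\le\lambda<1,
\end{equation}
from the proof of Lemma 4.1 of \cite{FGL}. It has since become a standard tool of sequential statistics, through the empirical Bernstein confidence sequences of Howard et al.\ \cite{HRMS} and of Waudby-Smith and Ramdas \cite{WR}. As these authors note, $-\lambda-\log(1-\lambda)$ is the cumulant generating function of a centered exponential variable. So, for exponential test functions, $S$ read on the clock $[S]$ is no larger than $\gamma(t)-t$. Here and below $\gamma$ is a \emph{gamma process}: a right-continuous L\'evy process such that $\gamma(a)$ has the density
\[
g_a(y)=y^{a-1}e^{-y}/\Gamma(a),\qquad y>0 .
\]

Exponential test functions give bounds for crossing a line. Their mixtures \cite{RS,HRMS} give bounds for certain concave boundaries. For a continuous local martingale $M$ much more is true. By the theorem of Dambis \cite{Da} and Dubins and Schwarz \cite{DS}, $M_t=B([M]_t)$ for a Brownian motion $B$, and this treats all boundaries at once. We ask whether (\ref{fgl2}) also comes from a comparison of paths.

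In Theorem \ref{th1} we show that it does. Under the hypothesis of Theorem A alone, there is a gamma process such that, almost surely,
\begin{equation}\label{intro1}
S_k\le\gamma([S]_k+2)-[S]_k+R_k\qquad\text{for all }k,
\end{equation}
where $R_k$ is an explicit function of $\xi_1,\dots,\xi_k$, at most $(1+\max_{i\le k}\xi_i)\log(1+2[S]_k)$. Hence the observable process $S_k-R_k$ crosses any upper boundary with at most the probability that $\gamma(t+2)-t$ does. A scaling limit gives $M_t\le B([M]_t)+R_t$ for every local martingale started at $0$ without negative jumps, with $R=0$ when $M$ is continuous.

Inequality (\ref{intro1}) may be compared with strong approximation. The Skorokhod embedding, used for martingales by Strassen \cite{St67}, leaves an error of order at least $n^{1/4}$. The construction of Koml\'os, Major and Tusn\'ady \cite{KMT} has a logarithmic error for independent variables with exponential moments; see \cite{WLR} for nonasymptotic versions. These results are two-sided, but they need moment conditions and hold outside an exceptional event. The clock $[S]$ appears in the weak invariance principle of Ra\v{c}kauskas and Suquet \cite{RaS}. The moderate deviation theorems for self-normalized martingales in \cite{FS} need moments of order above two and a nearly constant sum of conditional variances. Our inequality is one-sided, but it has no such conditions, no exceptional event and no unspecified constant. For martingales with bounded differences, it is also accurate on average to the logarithmic order; see Theorem \ref{th2}.

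In Theorems \ref{th3} and \ref{th4} we return to the event in (\ref{fgl}), with no correction of $S_k$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We prove that the right side of (\ref{fgl}) can be replaced by
\begin{equation}\label{intro2}
c_*\,\P\big(\gamma(v^2+1)\ge v^2+x\big),\qquad c_*=\frac1{1-\Phi(1)+\varphi(1)}=2.4960\ldots,
\end{equation}
and that no smaller constant will do. When $v^2$ is an integer, (\ref{intro2}) is within the factor $c_*$ of the worst case for every $x$. It restores to (\ref{fgl}) a missing factor in the sense of Talagrand \cite{Ta}. Bounds of this kind were obtained by Bentkus \cite{Be} and Pinelis \cite{Pi} from prescribed bounds on the differences and their conditional variances. The best constant for Rademacher sums is due to Bentkus and Dzindzalieta \cite{BD}. Sharp comparisons of a sum of bounded nonnegative variables with its compensator are given in \cite{Comp}. These results do not cover differences that are unbounded above and controlled only through $[S]$.

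Section \ref{s2} states the main results and Section \ref{s3} the applications. Sections \ref{s4}--\ref{s6} contain the proofs.

\section{Main results}\label{s2}
We work with the lower bound $-1$. If $\xi_i\ge-\epsilon$, the results apply to $S/\epsilon$.

\begin{theorem}\label{th1}
Assume $\xi_i\ge-1$ for all $i$, and set
\begin{equation}\label{R}
R_k=\sum_{i=1}^k\frac{2\xi_i^2(1+\xi_i)}{1+\xi_i^2+2([S]_k-[S]_i)} .
\end{equation}
On an extension of the probability space there is a gamma process $\gamma$ such that, almost surely,
\begin{equation}\label{dom}
S_k\le\gamma([S]_k+2)-[S]_k+R_k\qquad\text{for all }k\ge0 .
\end{equation}
Moreover, for $k\ge1$,
\begin{equation}\label{Rlog}
0\le R_k\le\Big(1+\max_{i\le k}\xi_i\Big)\log(1+2[S]_k).
\end{equation}
\end{theorem}

The process $\gamma$ depends on $S$, and we do not claim that the $[S]_k$ are stopping times for it. This does not matter for statements about whole paths, such as the following immediate consequence.

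\begin{corollary}\label{co1}
Assume $\xi_i\ge-1$ for all $i$. For every Borel function $b:[0,\infty)\to(-\infty,\infty]$,
\[
\P\Big(S_k-R_k\ge b([S]_k)\ \text{for some}\ k\Big)\le\P\Big(\gamma(t+2)-t\ge b(t)\ \text{for some}\ t\ge0\Big).
\]
\end{corollary}

When the lower bound on the differences tends to zero, the gamma process becomes a Brownian motion.

\begin{corollary}\label{co2}
Let $(M_t)_{t\ge0}$ be a c\`adl\`ag local martingale with $M_0=0$ and no negative jumps. On an extension of the probability space there is a standard Brownian motion $B$ such that, almost surely, for all $t\ge0$,
\begin{equation}\label{dds}
M_t\le B([M]_t)+\sum_{s\le t,\ \Delta M_s>0}\frac{2(\Delta M_s)^3}{(\Delta M_s)^2+2([M]_t-[M]_s)} .
\end{equation}
\end{corollary}

Next we describe the accuracy of (\ref{dom}). Denote by $D_k\ge0$ its right side minus its left side.

\begin{theorem}\label{th2}
\emph{(i)} Let $S$ be a martingale with $-1\le\xi_i\le b$ for a constant $b>0$, and with $[S]_k\to\infty$ a.s. For $t>0$, let $\nu=\max\{k:[S]_k\le t\}$. Then
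\[
\E D_\nu\le2+(1+b)\big(b+\log(1+2t)\big).
\]
\emph{(ii)} Let $\rho\ge0$ be a nondecreasing function. Suppose that every martingale with $|\xi_i|\le1$ admits a gamma process satisfying (\ref{dom}) with $\rho([S]_k)$ in place of $R_k$. Then $\liminf_{t\to\infty}\rho(t)/\log t>0$.
\end{theorem}

We now turn to the tail bound. Put
\[
Q_a(y)=\P(\gamma(a)\ge y),\qquad G(x,t)=Q_{t+1}(t+x).
\]

\begin{theorem}\label{th3}
Assume $\xi_i\ge-1$ for all $i$. Then, for all $x,v>0$,
\begin{align}
\P\Big(S_k\ge x\ \text{and}\ [S]_k\le v^2\ \text{for some}\ k\Big)&\le c_*\,G(x,v^2)\label{tail}\\
&\le\Big(\frac vx+\frac1v\Big)\Big(1+\frac x{v^2}\Big)^{v^2}e^{-x}.\label{tail2}
\end{align}
\end{theorem}

The factor $v/x+1/v$ gained over (\ref{fgl}) tends to zero whenever $v\to\infty$ and $x/v\to\infty$. Let $\Pi(x,v)$ be the supremum of the probability in (\ref{tail}) over all supermartingales with $\xi_i\ge-1$.

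\begin{theorem}\label{th4}
\emph{(i)} If $v^2$ is a positive integer, then $G(x,v^2)\le\Pi(x,v)\le c_*G(x,v^2)$ for all $x>0$.

\noindent\emph{(ii)} For every $z>0$,
\[
\lim_{v\to\infty}\Pi(zv,v)=\Psi(z):=\begin{cases}1-c_*\varphi(1)z,&z\le1,\\ c_*(1-\Phi(z)),&z\ge1.\end{cases}
\]
In particular, $c_*$ is the smallest constant for which (\ref{tail}) holds.
\end{theorem}

For Brownian motion, the reflection principle gives $2(1-\Phi(z))$. The excess of $c_*$ over $2$ comes from a single upward jump that spends all the remaining squared variation. It also shows that $R_k$ cannot be replaced in (\ref{dom}) by a deterministic nondecreasing function $\rho([S]_k)$ with $\rho(t)=o(\sqrt t)$. Indeed, Donsker's theorem for $\gamma$ would then give $\Psi(z)\le2(1-\Phi(z))$.

We do not determine the exact value of $\Pi(x,v)$ for finite $v$, nor whether the shift $2$ in (\ref{dom}) can be lowered to $1$.

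\section{Applications to statistical estimation}\label{s3}

\textbf{1. Sequential tests for a mean.} Let $X_1,X_2,\dots$ be nonnegative adapted observations, and let $m>0$. We test the hypothesis that $\E(X_i|\F_{i-1})\le m$ for all $i$. Set $\xi_i=X_i/m-1$. Choose $N>0$ and a continuous function $\beta$ on $[0,1]$ with $\beta(0)>0$. Reject the hypothesis if
\[
S_k-R_k\ge\sqrt N\,\beta([S]_k/N)\quad\text{for some $k$ with }[S]_k\le N .
\]

\begin{theorem}\label{ap1}
Under the hypothesis, the probability of rejection is at most
\[
\alpha_N=\P\Big(\gamma(t+2)-t\ge\sqrt N\beta(t/N)\ \text{for some}\ t\le N\Big).
\]
As $N\to\infty$, $\alpha_N$ tends to $\alpha=\P(B(t)\ge\beta(t)\ \text{for some}\ t\le1)$. If the $X_i$ are i.i.d.\ with mean $m$ and finite positive variance, the probability of rejection also tends to $\alpha$.
\end{theorem}

Thus any such boundary, designed for Brownian motion, gives a test whose level is guaranteed in finite samples and is asymptotically exact. The number $\alpha_N$ does not depend on the law of the data. For finite-sample confidence sets with Gaussian efficiency, see Ramdas and Martinez-Taboada \cite{RM}.

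\medskip
\textbf{2. Linear regression models.} Let $X_k=\theta\phi_k+\varepsilon_k$, where $\phi_k$ is $\F_{k-1}$-measurable and $(\varepsilon_k,\F_k)$ are martingale differences. Let $\theta_n=\sum_{k\le n}\phi_kX_k/\sum_{k\le n}\phi_k^2$ be the least-squares estimator, with $0/0=0$.

\begin{theorem}\label{ap2}
Assume $0\le\phi_k\le1$ and $\varepsilon_k\ge-\epsilon$ for a constant $\epsilon>0$. Then, for all $x,v>0$,
\[
\P\Big((\theta_n-\theta)\sum_{k=1}^n\phi_k^2\ge x\ \text{and}\ \sum_{k=1}^n\phi_k^2\varepsilon_k^2\le v^2\ \text{for some}\ n\Big)\le c_*\,G\Big(\frac x\epsilon,\frac{v^2}{\epsilon^2}\Big).
\]
\end{theorem}

\textbf{3. Branching processes.} Let $X_n=\sum_{k=1}^{X_{n-1}}Y_{n,k}$ be a Galton--Watson process with offspring mean $m\in(0,\infty)$. The Lotka--Nagaev estimator is $m_n=X_n/X_{n-1}$. In \cite{FGL}, its upper deviations are bounded under Bernstein's condition. When the individual offspring numbers are used, a finite mean is enough.

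\begin{theorem}\label{ap3}
For all $x,v>0$, on the event $\{X_{n-1}>0\}$,
\[
\P\Big((m_n-m)X_{n-1}\ge x\ \text{and}\ \sum_{k=1}^{X_{n-1}}(Y_{n,k}-m)^2\le v^2\ \Big|\ X_{n-1}\Big)\le c_*\,G\Big(\frac xm,\frac{v^2}{m^2}\Big).
\]
\end{theorem}

\section{Proof of Theorem \ref{th1} and its consequences}\label{s4}
We first extend (\ref{fgl2}) from exponential functions to all increasing functions of a path. We then replace the differences one at a time, as in Lindeberg's method, and obtain the coupling from Strassen's theorem.

Put $Y(t)=\gamma(t+2)$ for $t\ge0$ and $Y(t)=0$ for $t<0$. For a number $\xi\ge-1$, define
\[
r(\xi,u)=\frac{2\xi^2(1+\xi)}{1+\xi^2+2u},\qquad b_t=\xi+\xi^2-r(\xi,t-\xi^2),\qquad h_t(w)=1+\xi\Big(1-\frac{t+1}w\Big).
\]
Here $u\ge0$ and $w>0$. The function $b_t$ is defined for $t\ge\xi^2$ and is nondecreasing.

\begin{lemma}\label{lr}
Let $t\ge\xi^2$. On the half-line $\{w>0:h_t(w)>0\}$ we have $w>b_t$, and the function
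\[
w\mapsto h_t(w)\,w^{t+1}(w-b_t)^{-(t+1-\xi^2)}
\]
is nondecreasing.
\end{lemma}

\begin{proof}
For $\xi=-1$ we have $b_t=0$ and the function is constant. Let $\xi>-1$, and put $n=t+1$, $\kappa=\xi/(1+\xi)$ and $q=w-\kappa(n-1)$. On the half-line, $w$, $w-\kappa n$ and $q$ are positive. The logarithmic derivative of $h_t(w)w^n=(1+\xi)w^{n-1}(w-\kappa n)$ is $nq/(w(w-\kappa n))$. So both assertions follow from
\begin{equation}\label{lr1}
A:=w-\Big(1-\frac{\xi^2}n\Big)\frac{w(w-\kappa n)}q\ge b_t .
\end{equation}
Substitute $w=q+\kappa(n-1)$. Since $\kappa\xi\ge0$, the arithmetic-geometric mean inequality gives
\begin{align*}
A&=\kappa\Big(1+\xi^2-\frac{2\xi^2}n\Big)+\frac{\xi^2q}n+\frac{\kappa^2(n-\xi^2)(n-1)}{nq}\\
&\ge\kappa\Big(1+\xi^2-\frac{2\xi^2}n\Big)+\frac{2\kappa\xi}n\,d,\qquad d=\sqrt{(n-\xi^2)(n-1)}.
\end{align*}
Now $\xi+\xi^2=\kappa(1+\xi)^2$ and $(n+\xi)^2-d^2=n(1+\xi)^2$. Therefore
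\[
\xi+\xi^2-A\le\frac{2\kappa\xi}n(n+\xi-d)=\frac{2\xi^2(1+\xi)}{n+\xi+d}.
\]
With $u=t-\xi^2$, we have $d=\sqrt{(1+u)(\xi^2+u)}\ge|\xi|+u$. Hence $n+\xi+d\ge1+\xi^2+2u$, which proves (\ref{lr1}).
\end{proof}

By an \emph{increasing functional} we mean a bounded Borel function of finitely many values of a path, nondecreasing in each of them. Define the path
\[
X^\xi(t)=\begin{cases}0,&t<\xi^2,\\ b_t+Y(t-\xi^2),&t\ge\xi^2.\end{cases}
\]

\begin{lemma}\label{step}
Let $F$ be an increasing functional, and put $\ell(F)=\E\big(F(Y)(1-1/Y(0))\big)$. Then $0\le\ell(F)\le2\|F\|_\infty$, and
\begin{equation}\label{step1}
\E F(X^\xi)\le\E F(Y)+\xi\,\ell(F)\qquad\text{for all }\xi\ge-1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\E(1/Y(0))=1$, and $\E(F(Y)|Y(0))$ is nondecreasing in $Y(0)$. This gives the bounds on $\ell(F)$. The right side of (\ref{step1}) equals $\E\big(F(Y)h_0(Y(0))\big)$.

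We may assume $\xi\ne0$. Let $t_1<\dots<t_m$ be the times in $[\xi^2,\infty)$ on which $F$ depends; add one such time if there is none. We shall build a Markov chain $Z(t_m),\dots,Z(t_1)$, extended by $Z=0$ before time $\xi^2$, such that
\begin{equation}\label{sand}
\E F(X^\xi)\le\E F(Z)\le\E\big(F(Y)h_0(Y(0))\big).
\end{equation}

\emph{Step 1: the chain.} For $0\le s<t$, the ratio $Y(s)/Y(t)$ has the beta law with parameters $(s+2,t-s)$ and is independent of the path from time $t$ on. Hence the law $\mu_j(y,dw)$ of $Y(t_j)$ given $Y(t_{j+1})=y$ has a density proportional to
\[
w^{t_j+1}(y-w)^{t_{j+1}-t_j-1},\qquad 0<w<y.
\]
It also follows that $\E(h_s(Y(s))|Y(t)=y)=h_t(y)$. Moreover, $\E h_t(Y(t))=1$.

Fix $y$ with $h_{t_{j+1}}(y)>0$. If $\xi<0$, then $h_{t_j}>0$ and we set $w_*=0$. If $\xi>0$, then $h_{t_j}$ is increasing, negative near $0$, and has positive $\mu_j(y,\cdot)$-integral. In that case let $w_*\in(0,y)$ be the point where $\int_0^{w_*}h_{t_j}(w)\mu_j(y,dw)=0$. In both cases
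\[
\tilde\mu_j(y,dw)=\mathbf 1_{\{w>w_*\}}\frac{h_{t_j}(w)}{h_{t_{j+1}}(y)}\,\mu_j(y,dw)
\]
is a probability measure carried by $\{h_{t_j}>0\}$. We take it as the law of $Z(t_j)$ given $Z(t_{j+1})=y$. The law of $Z(t_m)$ is defined in the same way, with the law of $Y(t_m)$ in place of $\mu_j(y,\cdot)$ and $1$ in place of $h_{t_{j+1}}(y)$.

\emph{Step 2: the first inequality in (\ref{sand}).} Recall that if the ratio of two probability densities is nondecreasing, then the law in the numerator is stochastically larger. The density of $X^\xi(t_m)$ is proportional to $(w-b_{t_m})^{t_m+1-\xi^2}e^{-w}$ on $(b_{t_m},\infty)$. By Lemma \ref{lr}, $Z(t_m)$ is stochastically larger.

Now write $s=t_j$ and $t=t_{j+1}$, and let $b_t<x\le y$ with $h_t(y)>0$. Given $X^\xi(t)=x$ and the later values, $X^\xi(s)$ has the law of $b_s+(x-b_t)\zeta$, where $\zeta$ is beta with parameters $(s+2-\xi^2,t-s)$. Since $b_s\le b_t$, this is at most $b_s+(y-b_s)\zeta$. The density of the last variable is proportional to
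\[
(w-b_s)^{s+1-\xi^2}(y-w)^{t-s-1},\qquad b_s<w<y.
\]
The factor $(y-w)^{t-s-1}$ is the same as in $\tilde\mu_j(y,\cdot)$. So Lemma \ref{lr} shows that $\tilde\mu_j(y,\cdot)$ is stochastically larger. Successive quantile couplings, from $t_m$ down to $t_1$, give $X^\xi(t_j)\le Z(t_j)$ for all $j$.

\emph{Step 3: the second inequality in (\ref{sand}).} Given $Y(t)=y$, finitely many earlier values of $Y$ are nondecreasing functions of $y$ and of independent beta variables. By Harris' inequality \cite{Ha}, nondecreasing functions of independent variables are nonnegatively correlated. So, if $\xi>0$ and $F'$ is an increasing functional of the path up to time $t$,
\begin{equation}\label{har}
\E\big(F'(Y)h_0(Y(0))\,\big|\,Y(t)=y\big)\ge h_t(y)\,\E\big(F'(Y)\,\big|\,Y(t)=y\big),\qquad y>0.
\end{equation}
The last conditional expectation is nondecreasing in $y$.

We claim that, if $h_{t_j}(y)>0$ and $F'$ is an increasing functional of the values at $t_1,\dots,t_j$ and at times before $\xi^2$, then
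\begin{equation}\label{ind}
\E\big(F'(Y)h_0(Y(0))\,\big|\,Y(t_j)=y\big)\ge h_{t_j}(y)\,\E\big(F'(Z)\,\big|\,Z(t_j)=y\big).
\end{equation}
For $j=1$, use $Y\ge0$, together with $h_0>0$ if $\xi<0$ and with (\ref{har}) if $\xi>0$.

To pass from $j$ to $j+1$, freeze the value $y$ at time $t_{j+1}$ and condition on $Y(t_j)=w$. By the induction hypothesis, the values $w>w_*$ contribute at least the right side of (\ref{ind}) for $j+1$. The values $w\le w_*$ occur only if $\xi>0$. By (\ref{har}), they contribute at least $\int_0^{w_*}h_{t_j}(w)f(w)\mu_j(y,dw)$ for a nondecreasing function $f$. If $w_0$ is the zero of $h_{t_j}$, this integral equals
\[
\int_0^{w_*}h_{t_j}(w)\big(f(w)-f(w_0)\big)\mu_j(y,dw)\ge0 .
\]
This proves (\ref{ind}). The same splitting, applied to the law of $Y(t_m)$, completes the proof of (\ref{sand}).
\end{proof}

\noindent\emph{Proof of Theorem \ref{th1}.} Define random paths on $[0,\infty)$ by $p_0=0$ and
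\[
p_k(t)=\begin{cases}p_{k-1}(t),&t<[S]_k,\\ S_k+[S]_k-\sum_{i=1}^kr(\xi_i,t-[S]_i),&t\ge[S]_k.\end{cases}
\]
Take $Y$ independent of the filtration. By the definition of $X^\xi$,
\[
p_k(t)+Y(t-[S]_k)=p_{k-1}(t)+X^{\xi_k}(t-[S]_{k-1}),\qquad t\ge0 .
\]
Let $F$ be an increasing functional that is continuous on $[-\infty,\infty]^m$. Let $N_k$ be the expectation of $F(p_k+Y(\cdot-[S]_k))$ with respect to $Y$ alone. Apply Lemma \ref{step} to the functional $f\mapsto F(p_{k-1}+f(\cdot-[S]_{k-1}))$. We get
\[
N_k\le N_{k-1}+\ell_{k-1}\xi_k,
\]
where $\ell_{k-1}$ is bounded, nonnegative and $\F_{k-1}$-measurable. Since $Y\ge0$, it follows that $\E F(p_k)\le\E N_k\le N_0=\E F(Y)$. By Fatou's lemma, $p=\liminf_kp_k$ satisfies $\E F(p)\le\E F(Y)$.

Strassen's theorem \cite{St65,KKO} states that two laws on $[-\infty,\infty]^m$ that are ordered on all continuous nondecreasing functions have a coordinatewise ordered coupling. By compactness, the same holds for the laws of $p$ and $Y$ on $[-\infty,\infty]^{\mathbb Q_+}$. The transfer theorem \cite[Theorem 6.10]{Ka} then gives, on an extension of $\Omega$, a gamma process with $p(t)\le\gamma(t+2)$ for all rational $t\ge0$, almost surely.

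Fix $k$. A zero difference changes neither $[S]$ nor the path, and the first nonzero difference after time $k$ increases $[S]$. So, for all $t\ge[S]_k$ close enough to $[S]_k$,
\[
p(t)=p_k(t)\ge S_k+[S]_k-R_k.
\]
Letting $t\downarrow[S]_k$ through the rationals proves (\ref{dom}).

Finally, put $u_i=[S]_k-[S]_i$. The intervals $I_i=[u_i,u_i+\xi_i^2)$, $i\le k$, partition $[0,[S]_k)$. A convex function at the midpoint of an interval is at most its mean over the interval. Hence
\begin{equation}\label{mid}
\sum_{i=1}^k\frac{2\xi_i^2}{1+\xi_i^2+2u_i}\le\sum_{i=1}^k\int_{I_i}\frac{2\,ds}{1+2s}=\log(1+2[S]_k),
\end{equation}
which gives (\ref{Rlog}). \qed

\medskip
We shall also need the following bound, valid for every $\eta>0$:
\begin{equation}\label{small}
\sum_{i\le k,\ 0<\xi_i\le\eta}\frac{2\xi_i^3}{\xi_i^2+2u_i}\le\eta\Big(4+\log^+\frac{[S]_k}{\eta^2}\Big).
\end{equation}
Indeed, a term with $u_i\le\eta^2$ is at most $2\xi_i^2(\xi_i^2+2u_i)^{-1/2}\le\int_{I_i}\sqrt{2/s}\,ds$, and $I_i\subset[0,2\eta^2]$. These terms add up to at most $4\eta$. Each other term is at most $\eta\int_{I_i}ds/s$, and $I_i\subset[\eta^2,[S]_k]$.

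\medskip
\noindent\emph{Proof of Corollary \ref{co2}.} Denote the sum in (\ref{dds}) by $R_t$. The proof of (\ref{small}) applies to the jumps of $M$. It shows that $R_t$ is finite and right-continuous.

For $\epsilon>0$, set $\tau_0=0$ and
\[
\tau_k=\inf\{t>\tau_{k-1}:|M_t-M_{\tau_{k-1}}|\ge\epsilon\}\wedge(\tau_{k-1}+\epsilon).
\]
The variables $\xi_k=M_{\tau_k}-M_{\tau_{k-1}}$ are at least $-\epsilon$. They are supermartingale differences, because a local martingale bounded below is a supermartingale. Theorem \ref{th1} for $S/\epsilon$, together with (\ref{mid}), gives
\begin{equation}\label{disc}
S_k\le B^\epsilon([S]_k)+\epsilon\log\Big(1+\frac{2[S]_k}{\epsilon^2}\Big)+\sum_{i\le k,\ \xi_i>0}\frac{2\xi_i^3}{\xi_i^2+2u_i}.
\end{equation}
Here $B^\epsilon(s)=\epsilon\gamma(2+s/\epsilon^2)-s/\epsilon$ converges in law to Brownian motion as $\epsilon\to0$.

Along a subsequence, the discrete squared variations converge to $[M]$ locally uniformly, almost surely \cite[Theorem II.22]{Pr}. Fix $t$ and take $k=\min\{j:\tau_j\ge t\}$. Then $S_k\to M_t$ and $[S]_k\to[M]_t$. Every jump larger than $2\epsilon$ occurs at some $\tau_i$, and $|\xi_i-\Delta M_{\tau_i}|\le\epsilon$. So, if $\eta>0$ is not a jump size, the terms of (\ref{disc}) with $\xi_i>\eta$ converge to the terms of $R_t$ with $\Delta M_s>\eta$. By (\ref{small}), the whole sum converges to $R_t$.

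The pair formed by $(M_t,[M]_t,R_t)_{t\in\mathbb Q_+}$ and $B^\epsilon$ is tight. Under any limit law, (\ref{disc}) gives (\ref{dds}) for all rational $t$. Transfer this law to an extension of $\Omega$, and use right-continuity. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} (i) The martingale stopped at the stopping time $\nu+1$ has bounded squared variation, so $\E S_{\nu+1}=0$. Since $[S]_\nu\le t<[S]_\nu+\xi_{\nu+1}^2$,
\[
D_\nu\le\gamma(t+2)-t-S_{\nu+1}+\xi_{\nu+1}+\xi_{\nu+1}^2+R_\nu .
\]
Take expectations and use (\ref{Rlog}).

(ii) The idea of changing the skewness near a target is due to Bolthausen \cite{Bo}. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

Fix a large integer $N$, and define a chain $W_0=0,W_1,\dots,W_N$. Write $n=N-j$. If $N^{2/3}\le n\le N/2$ and $|W_j|\le\sqrt n/2$, let $W_{j+1}-W_j$ be a fair sign. Otherwise let it be $E-1$, with $E$ a new standard exponential variable.

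Replace each step $E-1$ by $\lfloor E/\log(1+\delta)\rfloor$ steps equal to $\delta$, followed by one step equal to $-1$. If $E$ is revealed at the end of its block, this gives a martingale with $|\xi_i|\le1$. As $\delta\to0$, the value of $(S,[S])$ at the end of the $j$th block tends to $(W_j,j)$. The assumption therefore implies that
\begin{equation}\label{Wst}
W_j\ \text{is stochastically smaller than}\ \gamma(j+3)-j+\rho(j+1).
\end{equation}

By Theorem \ref{th1}, (\ref{Wst}) also holds with $2\log(1+2t)$ in place of $\rho(t)$. Since $\E W_j=0$, we can thus couple $W_j$ and $\gamma(j+3)-j$ at mean distance at most $C\log N$. By Fourier inversion, $n^{(l+1)/2}g_n^{(l)}(n+z\sqrt n)\to\varphi^{(l)}(z)$ uniformly in $z$, for $0\le l\le3$. Using the test function $(1-2|w|/\sqrt n)^+$, we obtain, for $N^{2/3}\le n\le N/2$,
\[
\P(|W_j|\le\sqrt n/2)\ge c\sqrt{n/N}-Cn^{-1/2}\log N\ge\tfrac c2\sqrt{n/N}.
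\]

Let $f_n(w)=\P(w+\gamma(n)-n>0)$, so that $f_n(w)=\E f_{n-1}(w+E-1)$. The variable $E-1$ and a fair sign have the same first two moments, and their third moments are $2$ and $0$. By Taylor's formula, for large $n$ and $|w|\le\sqrt n/2$,
\[
\tfrac12\big(f_{n-1}(w+1)+f_{n-1}(w-1)\big)-f_n(w)=-\tfrac13g''_{n-1}(n-1-w)+O(n^{-2})\ge cn^{-3/2}.
\]
Summing the expected increments of $f_{N-j}(W_j)$ gives
\[
\P(W_N>0)\ge f_N(0)+cN^{-1/2}\log N\ge\tfrac12+N^{-1/2}(c\log N-C).
\]
On the other hand, (\ref{Wst}) gives $\P(W_N>0)\le\frac12+CN^{-1/2}(1+\rho(N+1))$. The assertion follows. \qed

\section{Proof of Theorems \ref{th3} and \ref{th4}}\label{s5}
We construct an excessive function in the sense of Dubins and Savage \cite{DuS}. For $t\ge0$, write
\[
a=t+1,\qquad x_*(t)=1+\sqrt a,\qquad y_*=t+x_*(t)=a+\sqrt a .
\]
Subscripts on $G$ and $U$ denote partial derivatives. Note that $G_x=-g_a(t+x)$, and that $G$ is strictly convex in $x\ge0$.

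\begin{lemma}\label{neg}
Let $-1\le\xi<0$, $t\ge\xi^2$ and $x\ge x_*(t)$. Then
\[
G(x-\xi,t-\xi^2)\le G(x,t)-\xi G_x(x,t).
\]
\end{lemma}

\begin{proof}
For $\xi=-1$ there is equality, since $Q_{a-1}=Q_a-g_a$. Let $\xi>-1$, and put $\alpha=\xi^2$ and $\theta=\xi+\xi^2<0$. We must show that the continuous function
\[
H(y)=Q_a(y)+\xi g_a(y)-Q_{a-\alpha}(y-\theta),\qquad y\in\mathbb R,
\]
is nonnegative for $y\ge y_*$. It vanishes for $y\le\theta$, and for $0<\lambda<1$,
\begin{equation}\label{LH}
\int e^{\lambda y}H(y)\,dy=\frac{1+\lambda\xi-e^{\lambda\theta}(1-\lambda)^\alpha}{\lambda(1-\lambda)^a}.
\end{equation}
The numerator is the difference of the two sides of (\ref{fgl2}).

\emph{Step 1: a representation of the numerator.} Let $\pi(ds)=\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}e^{-s}ds$ on $(0,\infty)$. Then $\int(e^{\lambda s}-1)\pi(ds)=1-(1-\lambda)^\alpha$, and the first two moments of $\pi$ are $\alpha$ and $\alpha(1-\alpha)$. Set $K(u)=0$ for $u<\theta$ and
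\[
K(u)=\frac12\int\big((s+\theta-u)^+\big)^2\pi(ds)+\Big(\frac{u^2}2-\xi u\Big)\mathbf 1_{\{u<0\}},\qquad u\ge\theta .
\]
Put $P=1-\lambda\alpha-\lambda^2\alpha(1-\alpha)/2$. The two terms of $K$ contribute $e^{\lambda\theta}(P-(1-\lambda)^\alpha)$ and $1+\lambda\xi-e^{\lambda\theta}P$ to $\lambda^3\int e^{\lambda u}K(u)du$. Thus
\begin{equation}\label{LK}
\lambda^3\int e^{\lambda u}K(u)\,du=1+\lambda\xi-e^{\lambda\theta}(1-\lambda)^\alpha .
\end{equation}
We have $K(\theta)=K'(\theta+)=0$ and $K(0)>0$, and $K'$ is concave on $(\theta,0)$. Hence $K\ge0$ on $[\theta,0]$. Let $\omega(u)=e^uK(u)$. For $u\ge0$,
\[
\omega(u)=\frac{\alpha e^\theta}{2\Gamma(1-\alpha)}\int_0^\infty s^2e^{-s}(s+u-\theta)^{-1-\alpha}ds .
\]
So on $[0,\infty)$ the function $\omega$ is smooth and convex, and decreases to $0$.

\emph{Step 2: the point $y_*$.} Set $T(y)=0$ for $y\le0$ and
\[
T(y)=\frac{y^{a+1}}{\Gamma(a+2)}-\frac{2y^a}{\Gamma(a+1)}+\frac{y^{a-1}}{\Gamma(a)},\qquad y>0 .
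\]
This function is continuous, since $a>1$. For $y>0$,
\[
T'(y)=\frac{y^{a-2}((y-a)^2-a)}{\Gamma(a+1)},\qquad T''(y)=\frac{y^{a-3}((y-t)^2-t)}{\Gamma(a)} .
\]
Also $T(y_*)=-2\sqrt a\,y_*^{a-1}/\Gamma(a+2)<0$. Hence $y_*$ is a global minimum point of $T$, and $T''\ge0$ on $[y_*,\infty)$.

We have $\int e^{-(1-\lambda)y}T(y)dy=\lambda^2(1-\lambda)^{-a-2}$. By (\ref{LH}), (\ref{LK}) and the uniqueness of Laplace transforms, $e^yH(y)=(\omega*T)''(y)$. Split the convolution at $u=0$ and use $\omega'(0+)=-\int_0^\infty\omega''$. For $y>0$ this gives
\[
e^yH(y)=\int_\theta^0\omega(u)T''(y-u)\,du+\omega(0)T'(y)+\int_0^\infty\omega''(u)\big(T(y-u)-T(y)\big)du .
\]
At $y=y_*$ all three terms are nonnegative. So $H(y_*)\ge0$.

\emph{Step 3: larger $y$.} We have $-H'(y)=(1+\xi-\xi t/y)g_a(y)-g_{a-\alpha}(y-\theta)$. With $\kappa=\xi/(1+\xi)<0$, the ratio of the first term to the second has logarithmic derivative
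\[
\frac{t-1}y+\frac1{y-\kappa t}-\frac{t-\xi^2}{y-\theta}=\frac{\xi^2((y-t)^2-t)}{y(y-\kappa t)(y-\theta)},
\]
which is positive for $y\ge y_*$. So $H'$ changes sign at most once on $[y_*,\infty)$, and only from positive to negative. As $H(y_*)\ge0$ and $H(\infty)=0$, the lemma follows.
\end{proof}

\begin{lemma}\label{der}
If $t>0$ and $x\ge x_*(t)$, then $2G_t\ge G_{xx}\ge0$ and $G_{xt}\le0$.
\end{lemma}

\begin{proof}
The first assertion follows by expanding Lemma \ref{neg} to second order as $\xi\uparrow0$. For the second, put $y=t+x$. The bound $\Gamma'(a)/\Gamma(a)\le\log a-1/(2a)$ gives
\[
\partial_t\log(-G_x)=\log y+\frac ty-1-\frac{\Gamma'(a)}{\Gamma(a)}\ge\log\frac ya+\frac ty-1+\frac1{2a}.
\]
The right side increases in $y\ge t$. With $s=a^{-1/2}$, its value at $y_*$ is $\log(1+s)-s+s^2/2\ge0$.
\end{proof}

\begin{lemma}\label{const}
For all $t\ge0$, $\ Q_a(y_*)+(1+\sqrt a)g_a(y_*)\ge1/c_*$.
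\end{lemma}

\begin{proof}
Let $s=a^{-1/2}\in(0,1]$. Write the left side as $A(1+J)$, with $A=(1+\sqrt a)g_a(y_*)$. The right side is $\varphi(1)(1+J_0)$, with $J_0=(1-\Phi(1))/\varphi(1)=0.6556\ldots$

Stirling's bound $\Gamma(a)\le\sqrt{2\pi}\,a^{a-1/2}e^{-a+1/(12a)}$ and Jensen's inequality for the density $3w^2$ on $[0,1]$ give
\[
\log\frac A{\varphi(1)}\ge\int_0^1\frac{sw^2}{1+sw}\,dw-\frac{s^2}{12}\ge\frac{4s}{12+9s}-\frac{s^2}{12}=:\chi(s).
\]
It is therefore enough to show that
\begin{equation}\label{J}
J_0-J\le f(s):=(1+J_0)(1-e^{-\chi(s)}).
\end{equation}

Put $q=(1-s)/(1+s)$ and $I(q)=\int_0^\infty e^{-u-qu^2/2}du$. Since $\log(1+w)\ge w-w^2/2$ for $w\ge0$,
\[
J=\frac1{1+\sqrt a}\int_0^\infty\Big(1+\frac w{y_*}\Big)^te^{-w}dw\ge\frac{I(q)}{1+s}.
\]
The Mills ratio bound $1-\Phi(z)\ge z\varphi(z)/(1+z^2)$ says that $I(q)\ge1/(1+q)$. Hence $J\ge1/2$, and $J_0-J<0.156$. Further, $I$ is convex, with $I(1)=J_0$ and $I'(1)=1/2-J_0$. Its tangent at $1$ gives
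\[
J_0-J\le s\,d(s),\qquad d(s)=\frac{1-J_0+J_0s}{(1+s)^2}.
\]
The function $d$ decreases because $J_0<2/3$. We have $d(0)<0.35$ and $d(0.4)<0.31$.

The function $f$ is concave, with $f(0)=0$, $f(0.4)>0.14$, $f(0.5)>0.156$ and $f(1)>0.156$. Thus $f(s)\ge0.35s$ on $[0,0.4]$, $f(s)\ge0.31s$ on $[0.4,0.5]$, and $f(s)\ge0.156$ on $[0.5,1]$. This proves (\ref{J}).
\end{proof}

\noindent\emph{Proof of Theorem \ref{th3}.} The function $x\mapsto G-xG_x$ decreases strictly to $0$ on $(0,\infty)$. By Lemma \ref{const}, it equals $1/c_*$ at a unique point $x_0(t)\ge x_*(t)$. Put $L(t)=-c_*G_x(x_0(t),t)$ and
\[
U(x,t)=\begin{cases}1-L(t)x,&0\le x\le x_0(t),\\ c_*G(x,t),&x\ge x_0(t).\end{cases}
\]
The linear piece is tangent to $c_*G$. So $U(\cdot,t)$ is convex, decreasing and continuously differentiable on $[0,\infty)$, and $U\le c_*G$ there.

The functions $x_0$ and $L$ are smooth by the implicit function theorem. Differentiating $1-Lx_0=c_*G(x_0,t)$ gives $L'=-c_*G_t(x_0,t)/x_0$. By Lemma \ref{der}, $L$ is nonincreasing.

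Extend $U$ by setting $U=1$ for $x<0\le t$, and $U=0$ for $t<0$. We claim that
\begin{equation}\label{exc}
U(x-\xi,t-\xi^2)\le U(x,t)-\xi U_x(x,t),\qquad x>0,\quad t\ge0,\quad \xi\ge-1 .
\end{equation}

\emph{Case 1: $\xi^2>t$.} The left side is $0$. The right side is at least $U+U_x$, which is nonnegative because $Q_a\ge g_a$ for $a\ge1$.

\emph{Case 2: $\xi<0$ and $\xi^2\le t$.} For $x\ge x_0(t)$, use $U\le c_*G$ and Lemma \ref{neg}. For $x<x_0(t)$, we need $U(w,t-\xi^2)\le1-L(t)w$ at $w=x-\xi$. This holds at $w=0$ and, as just shown, at $w=x_0(t)-\xi$. By convexity it holds between them.

\emph{Case 3: $\xi>0$ and $\xi^2\le t$.} If $\xi>x$, then $x<\sqrt t<x_0(t)$, and the right side is $1+L(t)(\xi-x)\ge1$. Otherwise put $x'=x-\xi\ge0$ and $t'=t-\xi^2$, and consider the continuous function
\[
f(s)=(U-sU_x)(x'+s,\,t'+s^2),\qquad0\le s\le\xi .
\]
Inequality (\ref{exc}) says that $f(0)\le f(\xi)$. Where $x'+s\le x_0(t'+s^2)$, $f$ agrees with the nondecreasing function $1-L(t'+s^2)x'$. Where $x'+s\ge x_0(t'+s^2)$, it agrees with a smooth function whose derivative is
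\[
c_*s\,(2G_t-G_{xx}-2sG_{xt})\ge0,
\]
by Lemma \ref{der}. So the lower right derivative of $f$ is nonnegative on $(0,\xi)$, and $f$ is nondecreasing. This proves (\ref{exc}).

Now stop when $S_k\ge x$ or $[S]_k>v^2$. Since $0\le-U_x\le1$, inequality (\ref{exc}) makes the stopped process $U(x-S_k,v^2-[S]_k)$ a nonnegative supermartingale. It ends at $1$ on the event in (\ref{tail}). Therefore
\begin{equation}\label{PiU}
\Pi(x,v)\le U(x,v^2)\le c_*G(x,v^2).
\end{equation}
For (\ref{tail2}), put $t=v^2$ and $y=t+x$. Then
\[
G(x,t)=g_a(y)\int_0^\infty\Big(1+\frac wy\Big)^te^{-w}dw\le\frac yx\,g_a(y).
\]
It remains to use $\Gamma(t+1)\ge\sqrt{2\pi t}\,(t/e)^t$ and $c_*<\sqrt{2\pi}$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{th4}.} (i) Let $t=v^2$ and $0<b<1$. Take i.i.d.\ centered differences with the two values $\delta$ and $-b$. Just before the $(t+1)$th negative step, $(S,[S])$ converges in law to $(b(\gamma(t+1)-t),\,b^2t)$ as $\delta\to0$. Hence $\Pi(x,v)\ge G(x/b,t)$. Let $b\uparrow1$.

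(ii) By the central limit theorem, $G(zv,v^2)\to1-\Phi(z)$. So (\ref{PiU}) gives $\limsup\Pi(zv,v)\le\Psi(z)$ for $z\ge1$. For $z<1$, convexity gives $U(zv,v^2)\le1-z+zc_*G(v,v^2)$, which tends to $\Psi(z)$.

For the lower bound, fix $0<\eta<1$ and let $0<\delta<\eta^4$. We build a martingale with differences at least $-\delta$. Put $x_k=z-S_k$ and $t_k=1-k\delta^2$, and stop if $x_k=0$. If $x_k>\sqrt{t_k}$, make a \emph{timid} step, equal to $\pm\delta$ with equal probabilities. If $0<x_k\le\sqrt{t_k}$, make a \emph{bold} step, equal to $x_k$ with probability $\delta/(x_k+\delta)$ and to $-\delta$ otherwise. Follow this rule for $n=\lfloor(1-\eta^8)/\delta^2\rfloor$ steps.

If $S$ reaches $z$ during these steps, it does so with $[S]\le1$. Each bold step succeeds with probability at least $\delta/2$, so the expected number of bold steps is at most $2/\delta$.

Let $V(x,t)=\Psi(x/\sqrt t)$, with $\Psi(0)=1$. The constants implied below depend only on $\eta$. The function $V$ is convex in $x\ge0$ and Lipschitz in $t\ge\eta^8$. So a bold step lowers the conditional mean of $V(x_k,t_k)$ by at most $O(\delta^2)$.

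The function $c_*(1-\Phi(x/\sqrt t))$ solves the heat equation, so a timid step changes its conditional mean by $O(\delta^3)$. It agrees with $V$ before the step. It also agrees with $V$ after the step, unless $\sqrt{t_{k+1}}-\delta\le x_{k+1}<\sqrt{t_{k+1}}$. In that case the two differ by $O(\delta^2)$, and the next step, if there is one, is bold. Summing these errors, we get $\E V(x_n,t_n)\ge\Psi(z)-O(\delta)$. Hence
\[
\liminf_{\delta\to0}\P(x_n\le\eta^2)\ge\Psi(z)-\Psi(\eta^{-2}).
\]

On the event $\{0<x_n\le\eta^2\}$, continue with bold steps until $x_k=0$ or $x_k>\eta$. The failure probabilities $x_k/(x_k+\delta)$ telescope to at most $\eta$. On success, these steps add at most $\eta\delta+\eta^2\le2\eta^2$ to $[S]$. The martingale $S/\delta$ therefore shows that
\[
\liminf_{\delta\to0}\Pi\Big(\frac z\delta,\frac{\sqrt{1+2\eta^2}}\delta\Big)\ge(1-\eta)\big(\Psi(z)-\Psi(\eta^{-2})\big).
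\]
Replace $z$ by $z\sqrt{1+2\eta^2}$ and let $\eta\to0$. \qed

\section{Proof of Theorems \ref{ap1}--\ref{ap3}}\label{s6}
\noindent\emph{Proof of Theorem \ref{ap1}.} The first assertion is Corollary \ref{co1}.

Write $B(t)=B^\circ(t)+tB(1)$, with $B^\circ$ a Brownian bridge independent of $B(1)$. Since $\beta(0)>0$, for a given $B^\circ$ at most one value of $B(1)$ makes $\max_{[0,1]}(B-\beta)$ equal to $0$. So this maximum has no atom at $0$, and Donsker's theorem for $\gamma$ gives $\alpha_N\to\alpha$.

In the i.i.d.\ case, let $\nu(s)=\max\{k:[S]_k\le s\}$. By Donsker's theorem and the law of large numbers, $(S_{\nu(Nt)}/\sqrt N,\,[S]_{\nu(Nt)}/N)_{t\le1}$ converges in law to $(B(t),t)_{t\le1}$. For each $0<\eta<1$, we have $\max_{i\le\nu(N)}\xi_i\le\eta\sqrt N$ with probability tending to one. On that event, (\ref{mid}) and (\ref{small}) give
\[
\max_{k\le\nu(N)}R_k\le\log(1+2N)+\eta\sqrt N\,\big(4+2\log(1/\eta)\big).
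\]
Hence $\max_{k\le\nu(N)}R_k/\sqrt N\to0$ in probability, and the probability of rejection tends to $\alpha$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{ap2}.} We have $(\theta_n-\theta)\sum_{k\le n}\phi_k^2=\sum_{k\le n}\phi_k\varepsilon_k$. Apply Theorem \ref{th3} to $\xi_k=\phi_k\varepsilon_k/\epsilon\ge-1$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{ap3}.} Condition on $X_{n-1}$, and apply Theorem \ref{th3} to $\xi_k=Y_{n,k}/m-1\ge-1$. \qed

\end{document}
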